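# Muon Attains the Deterministic Rate under a Fixed Data Order

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth nonconvex finite sums, the known query budgets for Muon to reach gradient norm $\epsilon$ scale as $\epsilon^{-4}$ under independent sampling and as $\epsilon^{-3}$ under shuffling. We show that changing only the order of the data lowers the budget to $\epsilon^{-2}$ up to logarithms. This exponent is optimal even with exact gradients. The order is periodic and depends only on the number $N$ of components and the momentum $\beta$. The optimizer keeps its constant stepsize, its single buffer and its single query per update. The budget is polynomial in $N$ and independent of the matrix dimensions. The proof arranges for the noisy polar steps to cancel in pairs, while the noise vanishes on a fraction of the steps. We also study momentum chosen independently of the accuracy. For each $N$, every fixed $\beta$ close enough to one lets constant-step Muon reach every accuracy under a suitable order. When small stepsizes may be scheduled freely, reaching every accuracy on every instance is possible exactly when $N(1-\beta)\le1$.

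## 1 Introduction

Muon moves along the polar factor of a momentum buffer (Jordan et al., 2024). Anonymous (2026) proved that random reshuffling (RR) improves its query budget from $\epsilon^{-4}$ to $\epsilon^{-3}$, as it does for stochastic gradient descent (SGD). That proof makes the noise in the buffer small before the polar map acts. It requires the momentum memory $1/(1-\beta)$ to span a pass and to grow like $1/\epsilon$. The paper makes no claim that the first requirement is necessary, and it leaves horizon-independent momentum open.

For constant-step SGD, no order improves the exponent three (Section 4.3). Muon has a property that SGD lacks: when the noise in its buffer happens to vanish, it takes a full-length descent step, however small the gradient is. This suggests a question.

*How much can the data order alone accelerate Muon, and how much memory does this take?*

We prove that one fixed order recovers the noiseless rate up to logarithms. There are two obstacles.

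**First obstacle: cancelling the noisy steps.** The noise cannot vanish at every step, and noisy steps also have full length. They must cancel after the polar map, for all component gradients at once. The noise directions must therefore be symmetric over time. For $N\ge3$, however, each query raises the weight of one component and lowers the relative weight of all the others, which is not a symmetric operation.

**Second obstacle: steering faster than the buffer forgets.** Our symmetrization needs short index sequences that bring the component weights to prescribed values with high precision. Relying on the decay of the buffer takes several memory lengths, which is too slow.

**Contributions.**

- **The optimal accuracy exponent.** Theorem 1 gives the budget $\epsilon^{-2}\,\mathrm{poly}(N,\log(1/\epsilon))$, assuming only that the components are smooth and bounded below. Under a Polyak–Łojasiewicz condition, geometric stepsize decay makes the budget polylogarithmic (Corollary 1).
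- **Horizon-independent momentum.** Theorem 2 shows that one fixed momentum suffices for every accuracy, with a constant stepsize and no symmetry or interpolation assumption on the data.
- **An exact memory threshold.** Theorem 3 shows that $N(1-\beta)\le1$ is necessary under every order, including adaptive ones. It is sufficient when stepsizes may be scheduled.

These results describe what the update rule can achieve. The constants are very large, and the orders are not proposed for practical use (Appendix F).

## 2 Related Work

**Muon on finite sums.** The closest results are the RR guarantee of Anonymous (2026) and the $\epsilon^{-3}$ guarantee of Huang et al. (2026) for arbitrary sequences of permutations. From the former we take the setting, the device of freezing gradients at the start of a cycle, and the self-bounding argument that replaces a variance assumption. The underlying gradient bound appears in Mishchenko et al. (2020). Both Muon analyses make the buffer approximate the gradient. In ours, noise dominates the buffer at most steps.

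**Table 1: Guarantees for Muon with a constant stepsize and one query per update.** The last two columns show only the dependence on $\epsilon$.

| Paper | Order | Rank factor | Memory | Queries |
|---|---|---|---|---|
| Kim & Oh (2026) | Independent | Yes | $\epsilon^{-2}$ | $\epsilon^{-4}$ |
| Anonymous (2026) | RR | Yes | $\epsilon^{-1}$ | $\epsilon^{-3}$ |
| Huang et al. (2026) | Any permutations | Yes | $\epsilon^{-1}$ | $\epsilon^{-3}$ |
| **Theorem 1** | **One periodic order** | **No** | $\mathrm{polylog}(1/\epsilon)$ | $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ |

**Fixed momentum.** Symmetric noise is known to help sign methods (Bernstein et al., 2018), while asymmetric noise can prevent convergence of fixed-momentum Muon (Do et al., 2026). Huang et al. (2026) prove convergence with fixed momentum under strong growth. They also give a convex $2\times2$ example on which all permutation orders fail once $N(1-\beta)$ exceeds roughly $4\log N$. Theorem 3 reaches the exact constant one and covers all orders, using a larger, nonconvex example.

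**Designed orders.** Reversed epochs (Rajput et al., 2022; Shaw & Whalley, 2025) and gradient balancing (Lu et al., 2022) improve on RR for linear updates in several settings. They control sums of gradient errors. We need to control the distribution of their directions.

**Approximation with restricted digits.** Güntürk (2005) obtains exponential accuracy near one from infinite power series with coefficients $\pm1$. We need sums far shorter than the memory. Our construction combines Prouhet's substitution (Prouhet, 1851), the Fourier approach to Bernoulli convolutions (Erdős, 1940), and a finite version of the pigeonhole and Hankel-determinant arguments for Pisot numbers (see Salem, 1963). The covering used in Theorem 3(b) is known from overlapping Sierpiński gaskets (Broomhead et al., 2004).

## 3 Preliminaries

**Notation.** The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For a compact singular value decomposition $M=U\Sigma V^\top$, set $\mathrm{Polar}(M)=UV^\top$, with $\mathrm{Polar}(0)=0$. This matrix maximizes $\langle M,O\rangle$ over $\|O\|_{\rm op}\le1$, and the maximum is $\|M\|_*$. For vectors, $|\cdot|$ is the maximum norm and $|\cdot|_2$ is the Euclidean norm.

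### 3.1 Muon under a prescribed order

We minimize $f=\frac1N\sum_{j=1}^Nf_j$ over $\mathbb R^{m\times p}$, where $N\ge2$. An *order* is a sequence $j_1,j_2,\dots$ in $[N]=\{1,\dots,N\}$. Given $W_0$, $M_0=0$ and $\beta\in[0,1)$, Muon computes

$$M_t=\beta M_{t-1}+\nabla f_{j_t}(W_{t-1}),\qquad O_t=\mathrm{Polar}(M_t),\qquad W_t=W_{t-1}-\eta_tO_t.$$

The *memory* is $Q=1/(1-\beta)$. The total weight in the buffer is $Q_t=\sum_{s=0}^{t-1}\beta^s\in[1,Q]$.

### 3.2 Words and imbalance

Let $\mathcal V=\{x\in\mathbb R^N:\sum_ix_i=0\}$ and $v_j=e_j-\mathbf 1/N$. A *word* $u=(u_1,\dots,u_n)$ over $[N]$ has *value*

$$z(u)=\sum_{s=1}^n\beta^{n-s}v_{u_s}\in\mathcal V.$$

We have $|z(u)|\le\min\{n,Q\}$, and $z(u'u)=\beta^nz(u')+z(u)$ for any word $u'$. The *imbalance* $z_t=z(j_1,\dots,j_t)$ records how far the component weights in the buffer are from equal. It is determined by the order and $\beta$.

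## 4 Main Theoretical Results

**Assumption 1 (Smoothness).** For all $j,W,V$, we have $\|\nabla f_j(W)-\nabla f_j(V)\|_*\le L\|W-V\|_{\rm op}$.

**Assumption 2 (Lower bounds).** Each $f_j$ is bounded below by a number $f_j^*$.

Write $\Delta(W)=f(W)-\frac1N\sum_jf_j^*$, and let $H>0$ be a known upper bound on $\Delta(W_0)$.

### 4.1 Convergence under a periodic order

**Theorem 1 (Deterministic rate).** There are universal constants $c,C>0$ with the following property. If $Q^c\ge N$, there is a periodic order, depending only on $N$ and $\beta$, whose period has length $B\le Q^2$ and contains all indices equally often. Under Assumptions 1–2, for every positive multiple $T$ of $B$ with $T\le\exp(Q^c)$, Muon with this order and the constant stepsize $\eta=\sqrt{H/(LBT)}$ satisfies

$$\frac1T\sum_{t=1}^T\|\nabla f(W_{t-1})\|_*\le Q^2\sqrt{\frac{LH}{T}}.\tag{1}$$

In particular, for every $\epsilon>0$ and a suitable $\beta$, this average is at most $\epsilon$ for some

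$$T\le\Big(N+\log\big(1+LH/\epsilon^2\big)\Big)^C\big(1+LH/\epsilon^2\big).\tag{2}$$

**Corollary 1 (Polyak–Łojasiewicz objectives).** Suppose also that $\|\nabla f\|_*^2\ge2\mu(f-f^*)$, where $f^*=\inf f$ and $0<\mu\le L$. For $0<\epsilon\le H$, the order of Theorem 1, with a suitable $\beta$ and a stepsize that decreases geometrically from period to period, gives $f(W_T)-f^*\le\epsilon$ for some

$$T\le\frac L\mu\Big(N+\log\frac{LH}{\mu\epsilon}\Big)^C.$$

**Discussion of Theorem 1.** The guarantee is deterministic, and one order serves all objectives and all matrix shapes. A single momentum covers horizons up to $\exp(Q^c)$. The proof uses only that the update maximizes a linear function over a norm ball. It therefore also applies to sign descent and normalized descent with momentum, in their own norms.

### 4.2 Proof sketch of Theorem 1

**An example.** Take $N=2$ and $\beta^2+\beta=1$, and repeat the word $1,1,2,2,2,1$. In units of $v_1=-v_2$, the imbalance runs through

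$$1,\quad1+\beta,\quad0,\quad-1,\quad-1-\beta,\quad0.$$

Two steps in six see no sampling noise, and the other four see opposite noises in pairs. Steps 1–4 reproduce this pattern approximately for every $N$.

**Step 1, reduce descent to a property of the order.** With gradients frozen at one point, the buffer is $Q_tg+\Xi z_t$, where $g$ is the full gradient and $\Xi$ is linear. Monotonicity of the polar map gives

$$\langle g,\mathrm{Polar}(Q_tg+\Xi z_t)\rangle\ge\langle g,\mathrm{Polar}(\Xi z_t)\rangle.$$

The right side is odd in $z_t$ and ignores its length. Two steps with oppositely directed imbalances thus make nonnegative progress together. A step with $z_t=0$ makes progress $\|g\|_*$ (Appendix A).

**Step 2, steer quickly.** We show that subset sums of $1,\beta,\dots,\beta^{d-1}$ fill an interval to exponential precision, even for $d$ much smaller than $Q$. This yields a short *loop*, meaning a word of value almost zero. It also yields words with any prescribed value of moderate size (Appendix B).

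**Step 3, symmetrize by taking differences.** Repeating the loop produces imbalances $y_1,\dots,y_n$ that often return to zero. We play this sequence $n$ times. Before the $s$th run, we steer to the initial imbalance $-\beta^{-s}y_s$. At time $t$ of that run, the imbalance is

$$x_{s,t}=y_t-\beta^{t-s}y_s,\qquad\text{so that}\qquad x_{t,s}=-\beta^{s-t}x_{s,t}.\tag{3}$$

Transposition pairs every nonzero imbalance with an opposite one. The two lengths differ, but the polar map does not see this.

**Step 4, pay for the steering.** We have $x_{s,t}=0$ whenever $s$ and $t$ both end a loop. The number of such steps is quadratic in $n$, whereas the number of steering steps is linear in $n$. Fast steering lets the former dominate while $n\le Q/2$, which keeps $\beta^{-s}$ bounded (Appendix C).

### 4.3 Comparison of query budgets

The exponent in (2) is optimal. Even for $m=1$ and identical components, first-order methods need $\Omega(LH/\epsilon^2)$ queries when $p$ is large (Carmon et al., 2020).

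A standard example shows that constant-step SGD cannot satisfy (2) under any order. In one coordinate, take the components $\frac12(x\pm1)^2$. Then $|x_t-(1-\eta)x_{t-1}|=\eta$, so $|x_t|+|x_{t-1}|\ge\min\{\eta,1\}$. A small average gradient norm $\epsilon$ therefore forces $\eta=O(\epsilon)$. In a second coordinate, give both components a smooth ramp of slope $2\epsilon$ and length $1/\epsilon$. Leaving the ramp takes $\Omega(1/(\eta\epsilon^2))=\Omega(\epsilon^{-3})$ steps.

### 4.4 Momentum independent of the accuracy

The memory used for (2) still grows polylogarithmically. A different construction removes this growth at the price of a slower rate.

**Theorem 2 (Fixed momentum).** For every $N$ there is $\beta_0(N)<1$ such that the following holds for each $\beta\in[\beta_0(N),1)$. For every $\bar\epsilon\in(0,1]$, there are a random order independent of the objective and a horizon $T=O_{N,\beta}(\bar\epsilon^{-3N})$ for which Muon, with a constant stepsize and under Assumptions 1–2, satisfies

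$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_{t-1})\|_*\le\bar\epsilon\sqrt{LH}.$$

**Theorem 3 (The threshold is one pass).**

(a) If $N(1-\beta)>1$, there are a finite sum satisfying Assumptions 1–2, an initial point and constants $\eta_0,\epsilon_0>0$ with the following property. For every order and all stepsizes $\eta_t\in[0,\eta_0]$, every iterate has $\|\nabla f(W_t)\|_*\ge\epsilon_0$. For every order and every constant stepsize, the average gradient norm over $T\ge3$ steps is at least $\epsilon_0$.

(b) If $N(1-\beta)\le1$, then for all $L,H,\epsilon,\eta_0>0$ there are a periodic order and periodic stepsizes in $[0,\eta_0]$ such that, on every instance satisfying Assumptions 1–2 with these constants, some iterate has $\|\nabla f(W_t)\|_*\le\epsilon$.

**Discussion of Theorem 3.** When $Q<N$, the latest component always has more than its share of the weight, so the imbalance stays away from zero. With anticommuting noise matrices, such an imbalance hides a small gradient from the polar map completely. Part (b) shows that the constant is sharp. Its schedule simply skips the noisy steps, which Theorems 1–2 are not allowed to do.

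## 5 Conclusion

The exponent three is not a limit of Muon's update. A fixed order brings it to the optimal value two, by using the scale invariance of the polar map. The same nonlinearity makes a memory of one full pass necessary. It remains open whether sequences of permutations can attain the exponent two, and whether a constant stepsize can attain it with fully fixed momentum for every $N$.

## Appendix Overview

Appendix A turns a property of the order into a descent bound. Appendices B and C construct the order of Theorem 1. Appendices D and E prove Theorems 2 and 3 and rely only on Appendix A.

## A Descent under a Balanced Order

Assumption 1 gives the usual inequality $f(W)\le f(V)+\langle\nabla f(V),W-V\rangle+\frac L2\|W-V\|_{\rm op}^2$, and likewise for each $f_j$. Minimizing its right side for $f_j$ gives $\|\nabla f_j(V)\|_*^2\le2L(f_j(V)-f_j^*)$.

Fix a point $V$. Put $g=\nabla f(V)$ and $\Xi x=\sum_jx_j\nabla f_j(V)$. Cauchy–Schwarz gives $\|\Xi x\|_*\le N|x|\sqrt{2L\Delta(V)}$. Since $\nabla f_j(V)=g+\Xi v_j$, for any $x\in\mathcal V$ we can write $M_t=Q_tg+\Xi x+E$, where

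$$\frac{\|E\|_*}{Q_t}\le N|z_t-x|\sqrt{2L\Delta(V)}+L\sum_{s=1}^t\frac{\beta^{t-s}}{Q_t}\|W_{s-1}-V\|_{\rm op}.\tag{4}$$

**Lemma 1 (One step).** Let $O'=\mathrm{Polar}(\Xi x)$ if $x\ne0$, and $O'=\mathrm{Polar}(g)$ if $x=0$. Then $\langle g,O_t\rangle\ge\langle g,O'\rangle-2\|E\|_*/Q_t$.

*Proof.* The maximizing property gives $\langle M_t,O_t-O'\rangle\ge0$ and $\langle\Xi x,O_t-O'\rangle\le0$. Hence $Q_t\langle g,O_t-O'\rangle\ge-\langle E,O_t-O'\rangle\ge-2\|E\|_*$. ∎

A *test function* is a Borel map $F:\mathcal V\to[-1,1]$ such that $F(0)=1$ and $F(-ax)=-F(x)$ for all $x\ne0$ and $a>0$. For $k\ge0$, *cycle* $k$ consists of the times $kB<t\le(k+1)B$. The expectation $\mathbb E_k$ conditions on the earlier cycles.

**Definition 1 (Balanced order).** Let $B\ge Q$ be an integer, $0<\kappa\le1$ and $\zeta\ge0$. A possibly random order is *$(B,\kappa,\zeta)$-balanced* if there are vectors $x_t\in\mathcal V$ with the following properties. The blocks $(j_t,x_t)_t$ of different cycles are independent. For every cycle $k$ and every test function $F$, the sums over that cycle satisfy

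$$\mathbb E_k\sum_tF(x_t)\ge\kappa B,\qquad\mathbb E_k\sum_t|z_t-x_t|\le\zeta\kappa B.$$

Write $V_k=W_{kB}$, $g_k=\nabla f(V_k)$ and $\Delta_k=\Delta(V_k)$.

**Lemma 2 (One cycle).** Suppose the order is $(B,\kappa,\zeta)$-balanced and cycle $k$ uses the deterministic stepsize $h_k/B$, where $h_{k-1}\le\frac32h_k$. Then

$$\mathbb E_k\Delta_{k+1}\le\Delta_k-\kappa h_k\Big(\|g_k\|_*-3N\zeta\sqrt{L\Delta_k}\Big)+11Lh_k^2.\tag{5}$$

*Proof.* For $t$ in cycle $k$, use (4) with $V=V_k$ and $x=x_t$. The distance $\|W_{s-1}-V_k\|_{\rm op}$ is at most $h_k$ for $s$ in cycle $k$, and at most $h_{k-1}+\dots+h_{k-i}$ for $s$ in cycle $k-i$. The cycles up to and including $k-i$ have total normalized weight at most $\beta^{(i-1)B}\le e^{1-i}$. The last term of (4) is therefore at most

$$Lh_k\Big(1+\sum_{i\ge1}(3/2)^ie^{1-i}\Big)\le5Lh_k.$$

If $g_k\ne0$, then $F(x)=\langle g_k,\mathrm{Polar}(\Xi x)\rangle/\|g_k\|_*$ for $x\neq0$, with $F(0)=1$, is a test function determined by the earlier cycles. Lemma 1 and Definition 1 give

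$$\frac1B\,\mathbb E_k\sum_t\langle g_k,O_t\rangle\ge\kappa\|g_k\|_*-2N\zeta\kappa\sqrt{2L\Delta_k}-10Lh_k.$$

This also holds when $g_k=0$. Now apply smoothness between $V_k$ and $V_{k+1}$, which are at distance at most $h_k$. ∎

**Proposition 1 (Constant stepsize).** Suppose the order is $(B,\kappa,\zeta)$-balanced and $3N\zeta\kappa\sqrt K\le1$. With $T=KB$ and $h_k=h=\sqrt{H/(LK)}$,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_{t-1})\|_*\le\frac{17}{\kappa}\sqrt{\frac{LH}K}.$$

*Proof.* Let $U=\max_{k\le K}\mathbb E\Delta_k$, which is finite because the steps are bounded. Summing (5) and using Jensen's inequality gives, for $k\le K$,

$$\mathbb E\Delta_k+\kappa h\sum_{i<k}\mathbb E\|g_i\|_*\le12H+\sqrt{HU}.$$

Thus $U\le16H$, and then $\frac1K\sum_{i<K}\mathbb E\|g_i\|_*\le16\kappa^{-1}\sqrt{LH/K}$. Within a cycle, the gradient changes by at most $Lh=\sqrt{LH/K}$. ∎

## B Steering in Less Than One Memory Length

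Put $P=Q^{1/200}$ and $\tau=e^{-P/4}$. In Appendices B and C, we assume that $Q$ exceeds a sufficiently large universal constant and that $N^{1701}\le P/2$. Both follow from $2\le N\le Q^c$ when $c$ is small enough. We often use $\beta^n\ge1/2$ for $n\le Q/2$. Write $\|y\|_{\mathbb Z}$ for the distance from $y$ to the nearest integer.

We use two classical results.

- **Blanksby & Montgomery (1971).** Let $\alpha$ be a nonzero algebraic integer of degree $n$ that is not a root of unity, with conjugates $\alpha_i$. Then $\prod_i\max\{1,|\alpha_i|\}>1+1/(52n\log6n)$.
- **Bernstein's inequality.** If $\psi(y)=\int_{-\Omega}^\Omega a(\xi)e^{2\pi i\xi y}d\xi$ with $a$ integrable, then $\sup|\psi'|\le2\pi\Omega\sup|\psi|$.

### B.1 Geometric progressions near the integers

**Lemma 3.** If $0<\xi\le e^P$ and $\|\xi\beta^t\|_{\mathbb Z}\le P^{-3}$ for all integers $0\le t\le P^5$, then $\xi\le Q^{402}$.

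*Proof.* We may assume $\xi\ge Q$. For $t\le P^5$, let $k_t$ be the integer nearest to $\xi\beta^t$. Let $S$ be the shift, $(Sk)_t=k_{t+1}$.

**1. The integers satisfy a recurrence.** The $2^{\lfloor2P\rfloor}$ subset sums of the first $\lfloor2P\rfloor$ numbers $\xi\beta^t$ lie in $[0,2Pe^P]$. Two of them differ by at most $1/2$. Hence there is a monic polynomial $A$ of degree below $2P$, with coefficients in $\{0,\pm1\}$, such that $|\xi A(\beta)|\le1/2$. Whenever $t+\deg A\le P^5$, the integer $(A(S)k)_t$ has absolute value at most $1/2+2P^{-2}<1$, so it vanishes.

Extend $k$ to an infinite integer sequence by this recurrence, and let $\Pi$ be its minimal polynomial. It is a monic divisor of $A$, so it has integer coefficients. Its degree $n$ satisfies $1\le n<2P$.

**2. The recurrence is short.** Let $\mathsf K_t=(k_{t+i+j})_{0\le i,j<n}$. The matrix $\mathsf K_0$ is nonsingular, since a kernel vector would give a shorter recurrence. For $t\le P^5/2$, we have $\|\mathsf K_t\|_{\rm op}\le2n\xi\le\xi^2$. Moreover, $\mathsf K_0$ is within $nP^{-3}\le1/P$ of the rank-one matrix $(\xi\beta^{i+j})$ in operator norm. Therefore

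$$1\le|\det\mathsf K_0|\le\xi^2P^{-(n-1)}.\tag{6}$$

**3. Its nonzero roots are roots of unity.** We have $\mathsf K_t=\mathsf C^t\mathsf K_0$, where $\mathsf C$ is the companion matrix of $\Pi$. Since $|\det\mathsf K_0|\ge1$, we also have $\|\mathsf K_0^{-1}\|_{\rm op}\le\xi^{2(n-1)}$. At $t=\lfloor P^5/2\rfloor$, this gives $\|\mathsf C^t\|_{\rm op}\le\xi^{2n}\le e^{4P^2}$. Every root of $\Pi$ thus has modulus at most $\exp(9P^{-3})$. The product in the Blanksby–Montgomery theorem is then at most $\exp(18P^{-2})$. For large $P$, that theorem forces every root to be zero or a root of unity.

**4. The root one has small multiplicity.** Write $\Pi(X)=(X-1)^\nu\Phi(X)$, where $\Phi(1)$ is a nonzero integer. The absolute values of the coefficients of $\Phi$ sum to at most $2^{n-\nu}$. Each root $\omega$ of $\Phi$ satisfies $|\beta-\omega|\ge\beta|1-\omega|$, so $|\Phi(\beta)|\ge\beta^n\ge1/2$. Comparing $(\Pi(S)k)_0=0$ with $\xi\Pi(\beta)$ gives

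$$\xi\le2^nQ^\nu.\tag{7}$$

Suppose $\nu\ge1$. By minimality, $\Phi(S)k$ is a polynomial in $t$ of degree exactly $\nu-1$, and its $(\nu-1)$th difference is a nonzero integer. With $s=\lceil P\rceil$, it follows that

$$\big((S^s-1)^\nu\Phi(S)k\big)_0=0,\qquad\big|\big((S^s-1)^{\nu-1}\Phi(S)k\big)_0\big|\ge s^{\nu-1}.$$

Both operators have degree at most $P^5$ and absolute coefficient sum at most $2^n$. Replacing $k_t$ by $\xi\beta^t$ gives

$$\xi(1-\beta^s)^\nu|\Phi(\beta)|\le2^nP^{-3},\qquad s^{\nu-1}\le\xi(1-\beta^s)^{\nu-1}|\Phi(\beta)|+2^nP^{-3}.$$

Since $1-\beta^s\ge1/Q$, we obtain $P^{\nu-1}\le2^nQ$. This also holds for $\nu=0$. Raising it to the power 200 and using (7) gives $\xi\le2^{201n}Q^{201}$.

Finally, (6) gives $n\le1+2\log\xi/\log P$. For large $P$ and $\xi\ge Q$, this implies $2^{201n}\le\sqrt\xi$. Hence $\xi\le Q^{402}$. ∎

### B.2 Dense subset sums

Define two pairs of parameters,

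$$(d_0,\Omega_0)=(\lceil P^{14}\rceil,\,Q^{403}),\qquad(d_1,\Omega_1)=(\lceil P^{150}\rceil,\,P^{-60}).$$

**Lemma 4.** For either pair $(d,\Omega)$ and all $\Omega\le\xi\le e^P$, we have $\Sigma(\xi):=\sum_{t=0}^{d-1}\|\xi\beta^t\|_{\mathbb Z}^2\ge P^2$.

*Proof.* Suppose the claim fails for the first pair. Then fewer than $P^8$ indices have $\|\xi\beta^t\|_{\mathbb Z}>P^{-3}$. Some run of more than $P^5+1$ consecutive indices avoids them. If it starts at $t_0$, then $\xi\beta^{t_0}\ge\xi/2>Q^{402}$ contradicts Lemma 3.

For the second pair, the first case lets us assume $\xi\le Q^{403}$. Put $s=\lceil P^{140}\rceil$ and $\theta=1-\beta^s\in[\frac12P^{-60},2P^{-60}]$. Let $j\ge0$ be least with $\xi\theta^j\le1/2$. Then $j\le1400$ and $\xi\theta^j\ge P^{-60}/4$. For $0\le t<d_1/2$, we have $t+js<d_1$ and

$$\sum_{i=0}^j(-1)^i\binom ji\xi\beta^{t+is}=\xi\theta^j\beta^t\in\big[P^{-60}/8,\ 1/2\big].$$

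The triangle inequalities for $\|\cdot\|_{\mathbb Z}$ and for the Euclidean norm give $2^j\sqrt{\Sigma(\xi)}\ge\sqrt{d_1/2}\,P^{-60}/8\ge P^{15}/12$. This proves the claim for large $P$. ∎

**Lemma 5.** For either pair $(d,\Omega)$, there is an interval of radius $1/(16\Omega)$ in which every point is within $\tau$ of a sum $\sum_{t=0}^{d-1}b_t\beta^t$ with $b_t\in\{0,1\}$.

*Proof.* Take independent fair bits $b_t$, and add to the sum an independent variable with the triangular density on $[-\tau,\tau]$. The result has a continuous density $\varphi$ supported in an interval of length at most $2Q$. Hence $\max\varphi\ge1/(2Q)$. Since $|\cos\pi y|\le\exp(-\|y\|_{\mathbb Z}^2)$,

$$|\hat\varphi(\xi)|\le e^{-\Sigma(|\xi|)}\min\{1,(\pi\tau\xi)^{-2}\}.$$

Let $\psi$ be the part of the Fourier inversion integral over $|\xi|\le\Omega$. Lemma 4 gives

$$\sup|\varphi-\psi|\le2e^{P-P^2}+2(\pi\tau)^{-2}e^{-P}\le e^{-P/2}.$$

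The real function $\psi$ vanishes at infinity and is at least $-e^{-P/2}$. So $|\psi|$ attains its maximum at a point where $\psi\ge1/(4Q)$. By Bernstein's inequality, $\psi\ge1/(8Q)>e^{-P/2}$ within distance $1/(16\Omega)$ of that point. Thus $\varphi>0$ there, which proves the claim. ∎

### B.3 Loops and steering words

**Proposition 2.** There are integers $\ell_0\le P^{15}$ and $\ell_1\in[P^{150},P^{151}]$ such that:

(a) some word $\omega$ of length $\ell_0$ has $|z(\omega)|\le N\tau$;

(b) every $x\in\mathcal V$ with $|x|\le P^{50}$ is within $N\tau$ of the value of a word of length $\ell_1$.

*Proof.* Fix either pair $(d,\Omega)$. Form a word $w$ from $N-1$ blocks of length $d$, where block $i$ uses only the letters $i$ and $N$. The positions of the letter $i$, counted from the end of its block, encode a subset sum. In every block, choose this sum within $\tau$ of the centre of the interval in Lemma 5. Rewriting a block can then change its sum by any prescribed amount of size at most $1/(17\Omega)$, up to error $\tau$.

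Let $w'$ be any word of length at most $Q/2$ that begins with $w$. Changing the sum of block $i$ by $a$ changes $z(w')$ by $\gamma_ia(e_i-e_N)$, for a fixed $\gamma_i\in[1/2,1]$. So every point of $\mathcal V$ within $1/(34\Omega)$ of $z(w')$ is within $N\tau$ of the value of a word of the same length.

It remains to make $z(w')$ small. Let $\sigma$ be the cyclic relabelling of letters and coordinates. For a word $u$ of length $n$, define Prouhet's substitution $u^+=u\,(\sigma u)\cdots(\sigma^{N-1}u)$. Since $\sum_i\sigma^iz(u)=0$,

$$|z(u^+)|=\Big|\sum_{i=0}^{N-1}\big(\beta^{(N-1-i)n}-1\big)\sigma^iz(u)\Big|\le\frac{N^2n}{Q}|z(u)|.$$

Apply the substitution 1700 times to $w$. The resulting word $w'$ begins with $w$ and has length $(N-1)N^{1700}d$. For the two pairs, these lengths are the required $\ell_0$ and $\ell_1$. Each application multiplies the bound on the value by at most $P^{-48}$, so $|z(w')|\le Q^{-407}$. The origin is within $1/(34\Omega_0)$ of such a point, which gives (a). Every $x$ with $|x|\le P^{50}$ is within $1/(34\Omega_1)$ of such a point, which gives (b). ∎

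## C Proofs of Theorem 1 and Corollary 1

**Proposition 3.** There is a deterministic periodic order that is $(B,Q^{-1/2},e^{-P/5})$-balanced, where $B\le Q^2$ is its period. Each period contains all indices equally often.

*Proof.* Take $\omega,\ell_0,\ell_1$ from Proposition 2. Put $q=4\ell_0\ell_1$ and $n=q\ell_0\le4P^{181}\le Q/2$. Let $y_t$ be the value of the first $(t\bmod\ell_0)$ letters of $\omega$. Then $|y_t|\le\ell_0$, and $y_t=0$ when $\ell_0$ divides $t$. The first $t$ letters of the repeated word $\omega^q$ have value within $qN\tau$ of $y_t$.

**1. The order.** For $s\in[n]$, put $b_s=-\beta^{-s}y_s$, so that $|b_s|\le2\ell_0$. Choose words $\alpha_s$ and $\alpha_s'$ of length $\ell_1$ with values within $N\tau$ of $b_s$ and $-\beta^{n+\ell_1}b_s$, respectively. Call $\alpha_s\,\omega^q\,\alpha_s'$ *row* $s$. One period consists of rows $1,\dots,n$, followed by the $N-1$ other cyclic relabellings of these rows. Its length is $B=Nn(n+2\ell_1)\in[Q,Q^2]$, and all indices occur equally often.

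**2. The approximation error.** Each row has value of norm at most $(q+2)N\tau$. Summing a geometric series, the imbalance at the start of any row has norm at most $Q(q+2)N\tau$. At position $t$ of the middle part of row $s$, the imbalance therefore differs from

$$x_{s,t}=y_t+\beta^tb_s=y_t-\beta^{t-s}y_s$$

by at most $(Q+1)(q+2)N\tau\le Q^3\tau$. In Definition 1, use these vectors, suitably relabelled, in the middle parts, and the true imbalance elsewhere. The second inequality of the definition holds because $Q^3\tau\le e^{-P/5}Q^{-1/2}$.

**3. The test functions.** By (3), the terms $F(x_{s,t})$ with $x_{s,t}\ne0$ cancel in pairs. Every other term equals one, and there are at least $q^2$ of them. The $2\ell_1n=q^2/2$ steering positions each contribute at least $-1$. So rows $1,\dots,n$ contribute at least $q^2/2$ over at most $2n^2$ steps. The same holds for each relabelling. The average is at least $1/(4\ell_0^2)\ge Q^{-1/2}$. ∎

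*Proof of Theorem 1.* Use Proposition 3 and put $K=T/B$. For small $c$, we have $K\le e^{P/5}$, so $3N\zeta\kappa\sqrt K\le1$. The stepsize in Proposition 1 is $h/B=\sqrt{H/(LBT)}$. Its bound is $17\sqrt{QBLH/T}\le Q^2\sqrt{LH/T}$, which is (1).

For (2), put $Y=N+\log(1+LH/\epsilon^2)\ge2$ and $Q=Y^{C'}$. Let $T$ be the least positive multiple of $B$ that is at least $Q^4LH/\epsilon^2$. Then $T\le Q^4(1+LH/\epsilon^2)$, so $\log T\le4C'\log Y+Y$. For a large universal $C'$, both this quantity and $N$ are at most $Q^c$, and (1) applies. ∎

*Proof of Corollary 1.* Take $Q$ to be a large universal power of $N+\log(LH/(\mu\epsilon))$. Then Proposition 3 applies and $3N\zeta\sqrt{2LH}\le\sqrt{\mu\epsilon}/4$. Put

$$\vartheta=\frac{\kappa^2\mu}{88L},\qquad R_k=H(1-\vartheta)^k,\qquad h_k=\frac{\kappa\sqrt{\mu R_k}}{44L},\qquad D_k=f(V_k)-f^*.$$

We have $D_0\le R_0$. Suppose $D_k\le R_k$ and $R_k\ge\epsilon$. Then $\Delta_k\le D_k+H\le2H$, and (5) gives

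$$D_{k+1}\le D_k-2\vartheta\sqrt{2D_kR_k}+\vartheta R_k.$$

If $D_k\ge R_k/2$, the right side is at most $(1-\vartheta)R_k$. Otherwise it is at most $(\frac12+\vartheta)R_k\le(1-\vartheta)R_k$. By induction, $D_k\le\epsilon$ at the first $k$ with $R_k\le\epsilon$. This takes at most $\lceil\vartheta^{-1}\log(H/\epsilon)\rceil$ periods, each of length at most $Q^2$. ∎

## D Proof of Theorem 2

We construct a stationary imbalance process with an exactly symmetric law. The use of a uniform point in a lattice cell is borrowed from dithered quantization (see Zamir & Feder, 1996). In Lemmas 6–7, all constants depend only on $N$, and volumes are taken in $\mathcal V$.

**Lemma 6.** Let $\mathcal B$ be the Euclidean unit ball of $\mathcal V$. For every sufficiently small $d\in\mathcal V$, there are random $G,G',j,a$ such that $G$ and $G'$ are uniform on $\mathcal B$, $a\in[0,1]$, and $G'=G+d+av_j$.

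*Proof.* For finite measures, write $\nu\to\nu'$ if they have a coupling supported on pairs $(x,x+av_j)$ with $a\in[0,1]$. Call this a *move*. The relation is reflexive and is preserved under sums.

Let $\nu_0$, $\nu_*$ and $\lambda$ be volume restricted to $(\mathcal B+d)\setminus\mathcal B$, $\mathcal B\setminus(\mathcal B+d)$ and $\mathcal B\cap(\mathcal B+d)$, respectively. We construct a chain $\nu_0\to\nu_1\to\dots\to\nu_n\to\nu_*$ with $n=O(1)$, in which $\nu_1,\dots,\nu_n$ have densities $O(|d|_2)$ and lie in a fixed smaller concentric ball. For small $d$, we then have $\nu_1+\dots+\nu_n\le\lambda$. Adding the links and leaving the rest of $\lambda$ in place gives $\nu_0+\lambda\to\nu_*+\lambda$, which is the claim.

**The first and last links.** There is $c_1\in(0,1]$ such that every $x$ near the unit sphere of $\mathcal V$ has a coordinate $x_j=\langle x,v_j\rangle\le-c_1$. Move $x$ by $av_j$, with $a$ uniform on $[c_1/2,c_1]$. This lowers $|x|_2^2$ by at least $3c_1^2/4$. Along a line parallel to $v_j$, the function $|x|_2^2$ has slope at most $-2c_1$ on the half-line $x_j\le-c_1$. So the points of the support of $\nu_0$ that use direction $v_j$ meet that line in a set of length $O(|d|_2)$. The resulting measure $\nu_1$ therefore has density $O(|d|_2)$. Define $\nu_n$ from $\nu_*$ in the same way, subtracting $av_j$ at a coordinate $x_j\ge c_1$.

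**The middle links.** In the basis $v_1,\dots,v_{N-1}$, take a grid with a small fixed mesh $h$. Consider the part of $\nu_1$ in one cell. Replace its coordinates, one at a time, by independent uniform points in the next grid interval. These are $N-1$ moves. They do not increase the maximum density, and they end at a uniform measure on a neighbouring cell.

Since $-v_j=\sum_{i\ne j}v_i$, translations by the vectors $hv_i$ carry that cell to the cell at the origin, staying within $O(h)$ of a straight segment. Do this for all cells, padding with trivial moves. This takes $\nu_1$ to a uniform measure on the origin cell. The same construction with all directions reversed connects that measure to $\nu_n$, which has the same mass. The numbers of cells and moves are $O(1)$. For small $h$, all measures stay inside a fixed smaller ball. ∎

Let $\mathcal C=\{x\in\mathcal V:\max_ix_i-\min_ix_i\le1\}$. This is the Voronoi cell of the lattice $\mathcal V\cap\mathbb Z^N$, so its lattice translates tile $\mathcal V$ (Conway & Sloane, 1999). Let $\mathcal D$ be the law of $U+G$, where $U$ and $G$ are independent and uniform on $\mathcal C$ and $\mathcal B$. This law is symmetric and is supported on $|x|\le2$.

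**Lemma 7.** For every sufficiently small $d\in\mathcal V$, a vector $A\sim\mathcal D$ can be coupled with an index $i$ so that $A+d+v_i\sim\mathcal D$.

*Proof.* Take $(G,G',j,a)$ from Lemma 6 and an independent $U$ uniform on $\mathcal C$. Let $i$ index a smallest coordinate of $U-ae_j$, and put $U'=U-av_j+v_i$.

We check that $U'\in\mathcal C$. If $i\ne j$, the coordinates of $U-ae_j$ have range at most one, and adding one to the smallest preserves this. If $i=j$, then $-1\le U_j+1-a-U_l\le1$ for every $l\ne j$, and the other differences are unchanged.

Modulo the lattice, $U'$ is the translate of $U$ by $v_1-av_j$. Conditional on $(G,G',j,a)$, it is therefore uniform on $\mathcal C$. With $A=U+G$, we obtain $A+d+v_i=U'+G'\sim\mathcal D$. ∎

*Proof of Theorem 2.* Choose $\beta_0(N)\ge1/2$ so that Lemma 7 applies to $d=(\beta-\beta^{-1})x$ whenever $|x|\le2$ and $\beta\in[\beta_0(N),1)$. The couplings above are measurable in $d$.

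Start from independent $A_{-1},A_0\sim\mathcal D$. Given $A_t$, apply Lemma 7 to $A_{t-1}$ to draw an index $j_{t+1}$, and set

$$A_{t+1}=A_{t-1}+(\beta-\beta^{-1})A_t+v_{j_{t+1}}.$$

Conditional on $A_t$, the new vector has law $\mathcal D$. By induction, every pair $(A_{t-1},A_t)$ has law $\mathcal D\otimes\mathcal D$. Now put $X_t=A_t+\beta^{-1}A_{t-1}$. Then

$$X_{t+1}=\beta X_t+v_{j_{t+1}}.$$

The law of $X_t$ is symmetric, independent of $t$ and supported on $|x|\le6$. It is a convolution of four uniform laws on neighbourhoods of zero, so its density is bounded below near zero. Define

$$\zeta=\frac{\bar\epsilon}{54N},\qquad\kappa=\Pr\big(|X_0|\le\zeta/2\big)=\Omega_{N,\beta}(\zeta^{N-1}),\qquad B=\Big\lceil\frac{2Q(Q+6)}{\zeta\kappa}\Big\rceil.$$

In each cycle, use the first $B$ indices of an independent copy of this process. Put $x_t=0$ if $|X_t|\le\zeta/2$, and $x_t=X_t$ otherwise. Symmetry gives $\mathbb EF(x_t)=\kappa$ for every test function.

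The true imbalance follows the same recursion as $X_t$. Their difference starts the cycle with norm at most $Q+6$ and contracts by $\beta$ at each step. Hence

$$\mathbb E_k\sum_t|z_t-x_t|\le Q(Q+6)+\zeta\kappa B/2\le\zeta\kappa B.$$

The order is thus $(B,\kappa,\zeta)$-balanced. With $K=\lceil(17/(\kappa\bar\epsilon))^2\rceil$, we have $3N\zeta\kappa\sqrt K\le1$. Proposition 1 gives the stated accuracy with $T=KB=O_{N,\beta}(\bar\epsilon^{-3N})$. ∎

## E Proof of Theorem 3

### E.1 Failure when the memory is shorter than a pass

Here $\gamma=1-Q/N>0$. Coordinate $j_t$ of $z_t$ is at least $1-Q_t/N$. So $|z_t|_2\ge\gamma$ for every order and every $t\ge1$.

**The instance.** Let $n=2^N$, and take the Jordan–Wigner matrices

$$\Gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(N-j)}.$$

They are symmetric, traceless and anticommuting, and each squares to $I$. Put $\Gamma(y)=\sum_jy_j\Gamma_j$. The matrix $bI+\Gamma(y)$ has eigenvalues $b\pm|y|_2$ with equal multiplicities. Its nuclear norm is $n\max\{|b|,|y|_2\}$. Its polar factor lies in the span of $I$ and $\Gamma(y)$, and

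$$\operatorname{tr}\mathrm{Polar}(bI+\Gamma(y))\le0\quad\text{whenever }b<|y|_2.\tag{8}$$

Let $\rho=\gamma/(4Q)$. Choose a smooth $\chi:\mathbb R^N\to[0,1]$ that is zero for $|x|_2\le\rho/2$ and one for $|x|_2\ge\rho$. Choose $\theta>0$ with $\theta(2+\sup|\nabla\chi|_2)\le\rho/4$. In terms of $a=\operatorname{tr}(W)/n$ and $x=(\operatorname{tr}(\Gamma_jW)/n)_j$, define

$$f_j(W)=\phi(a,x)+\langle v_j,x\rangle,\qquad\phi(a,x)=\tfrac12|x|_2^2+\theta\sqrt{1+(a-\chi(x))^2}.$$

These functions satisfy Assumptions 1–2. Their average is $\phi$, and $\|\nabla f\|_*=\max\{|\partial_a\phi|,|\nabla_x\phi|_2\}$. Start at $W_0=I$. Every iterate has the form $a_tI+\Gamma(x_t)$, and every buffer has the form $(b_tI+\Gamma(y_t))/n$.

**Small stepsizes.** The gradient of $\phi$ is Lipschitz, and the weighted mean age of the gradients in the buffer is at most $Q$. For a sufficiently small $\eta_0\le1/4$, all stepsizes in $[0,\eta_0]$ therefore give

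$$(b_t,y_t)=Q_t\big(\nabla\phi(a_{t-1},x_{t-1})+e_t\big)+(0,z_t),\qquad|e_t|_2\le\theta/3.$$

Suppose $a_{t-1}\le1/2$. If $|x_{t-1}|_2\ge\rho$, then $\partial_a\phi\le-\theta/\sqrt5$, so $b_t<0$. If $|x_{t-1}|_2<\rho$, then

$$|y_t|_2-|b_t|\ge\gamma-Q\big(\rho+\theta\sup|\nabla\chi|_2+2\theta\big)>0.$$

In both cases, (8) gives $a_t\ge a_{t-1}$. Since $a_0=1$ and $a$ changes by at most $1/4$ per step, we have $a_t\ge1/4$ for all $t$.

At such a point, either $|x|_2\le\rho/2$ and $\partial_a\phi\ge\theta/5$, or $|x|_2>\rho/2$ and $|\nabla_x\phi|_2\ge\rho/4$. This proves the first assertion of (a).

**Large constant stepsizes.** Let $\eta>\eta_0$. A gradient norm below $\rho/4$ forces $|x|_2\le\rho/2$, where $\nabla\phi=(\theta a/\sqrt{1+a^2},x)$. So there is $\epsilon_1\in(0,1/2)$ such that every iterate with gradient norm below $\epsilon_1$ has $\|W\|_{\rm op}<\eta_0/2$.

Suppose three consecutive iterates $W_{t-1},W_t,W_{t+1}$ have gradient norm below $\epsilon_1$. A nonzero step has operator norm $\eta$, so $M_t=M_{t+1}=0$. Then $\nabla f_{j_{t+1}}(W_t)=0$, which gives $\|\nabla f(W_t)\|_*\ge|v_{j_{t+1}}|_2>1/2$. This is a contradiction. The average gradient norm over $T\ge3$ steps is therefore at least $\epsilon_1/5$. ∎

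### E.2 Success when the memory spans a pass

Let $Q\ge N$ and $w_0=\mathbf 1/N$. Given a probability vector $w_s$, let $i_s$ index a largest coordinate. That coordinate is at least $1/N\ge1/Q$, so $w_{s+1}=(w_s-e_{i_s}/Q)/\beta$ is again a probability vector. Unrolling this recursion shows that the word $(i_{b-1},\dots,i_0)$ has value $Q\beta^b(\mathbf 1/N-w_b)$. Repeat this word. At the end of each copy, $|z_t|\le2Q\beta^b$.

Choose $b$ so that $2NQ\beta^b\sqrt{2LH}\le\epsilon/16$. Use the stepsize $\eta=\min\{\eta_0,\epsilon/(16LQ)\}$ at the end of each copy, and zero elsewhere.

At a nonzero step, apply (4) with $V=W_{t-1}$ and $x=0$. If $\Delta(V)\le H$, then $\|E\|_*/Q_t\le\epsilon/8$. If also $\|\nabla f(V)\|_*>\epsilon$, Lemma 1 and smoothness show that $f$ decreases by at least $\eta\epsilon/2$. In particular, $\Delta\le H$ persists. Since $\Delta\ge0$, this can happen at most $2H/(\eta\epsilon)$ times in succession. ∎

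## F Limitations

**The orders.** A period in Theorem 1 is a permutation of a replicated component list. It is not a concatenation of single passes, and the theorem makes no claim about RR itself. Lemma 5 proves that the required words exist but gives no efficient way to find them.

**The constants.** The exponent $C$ is very large, so (2) improves on the $\epsilon^{-3}$ bounds only at very high accuracy. Accumulating a full gradient before each update gives the budget $O(NLH/\epsilon^2)$, which improves on both (2) and those bounds. Theorem 1 concerns the optimizer that takes a full-length step after every query.

**The fixed-momentum results.** We do not estimate $\beta_0(N)$ from above. Theorem 3 gives $\beta_0(N)\ge1-1/N$, but its converse uses variable stepsizes. Its counterexample has dimension exponential in $N$. All results assume exact polar factors and exact arithmetic.
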